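\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Distorted Batch Greedy: A Deterministic $(1-1/e-\eps,1)$ Guarantee for\\ Regularized Submodular Knapsack with Linearly Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting the sentences of a prompt under a token budget can be modeled as maximizing $U(S)-\ell(S)$ subject to a knapsack constraint, with $U$ monotone submodular and $\ell$ non-negative modular. Zhang, Cui, Zhang and Wang recently gave a deterministic algorithm that reaches $\frac12U(O)-\ell(O)$ for every feasible $O$. It makes $O(n\kappa)$ value queries, where $n$ counts the items and $\kappa$ is the size of a largest feasible set. We improve both the guarantee and the query bound. For every fixed $\eps>0$, our deterministic algorithm, Distorted Batch Greedy (DBG), makes $O(n)$ queries and reaches $(1-e^{-t}-\eps)U(O)-t\,\ell(O)$ simultaneously for all feasible $O$ and all $t\in[0,1]$. In particular, it reaches $(1-1/e-\eps)U(O)-\ell(O)$. A second deterministic algorithm attains the same bounds with $\eps=0$ using $O(n^3\kappa\log(2\kappa))$ queries. By known hardness results, the coefficient $1-e^{-t}$ is optimal for every $t\in[0,1]$, and no deterministic linear-query algorithm can remove the $\eps$ at $t=1$.
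\end{abstract}

\section{Introduction}

Long prompts make language models slow and expensive to run, and one remedy is to keep only some of the sentences. The choice involves three quantities. The information in the kept sentences has diminishing returns, each sentence has a price, and the total length must respect a hard limit. The PC-SubMax framework of \citet{zhang} represents these by a monotone submodular utility $U$, a modular penalty $\ell$, and a knapsack constraint. The same problem arises in budgeted profit maximization \citep{gong,guo}. Because $U-\ell$ can be negative, algorithms are compared through two coefficients: an $(\alpha,\beta)$ guarantee promises value at least $\alpha U(O)-\beta\ell(O)$ for every feasible set $O$.

\subsection{Related Work}

The closest work is the Regularized Greedy+Max (RGM) algorithm of \citet{zhang}, which builds on Greedy+Max \citep{yaro} and cost scaling \citep{niko}. It gives a $(1/2,1)$ guarantee with $O(n\kappa)$ queries for arbitrary penalties, improving on the $(1/4,1)$ guarantee of \citet{gong}. Other trade-offs are known when the penalty is itself the budgeted quantity. In that case \citet{guo} obtain $((1-1/e)/2,1/2)$, and \citet{perrault} obtain $(1-1/e,1)$ up to an additive error by enumerating all triples of items and a grid of budgets.

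More is known without a penalty. \citet{ene} reach $1-1/e-\eps$ with $(1/\eps)^{O(1/\eps^4)}n\log n$ queries. \citet{li} reach $1/2-\eps$ deterministically with linearly many queries. Most recently, \citet{jiang} reach exactly $1-1/e$ deterministically with $O(n^2)$ queries. Three gaps remain.

\begin{enumerate}
\item \emph{The coefficients.} The pair $(1/2,1)$ lies strictly below the hardness curve $(1-e^{-t},t)$ of \citet{bodek}. Distorted continuous greedy \citep{feldman} approaches this curve fractionally. However, it relies on sampling, and the standard rounding for a knapsack constraint enumerates items.
\item \emph{Independent penalties.} The fast algorithms with ratio near $1-1/e$ rank items by utility per unit cost. That ranking ignores a penalty that is unrelated to the cost.
\item \emph{Linear query complexity.} Even for $\ell\equiv0$, we know of no published deterministic linear-query algorithm that beats $1/2$. A few valuable items may use almost the whole budget and leave an unknown, arbitrarily small remainder for the others. Searching for its scale with lazy evaluations costs a logarithmic factor.
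\end{enumerate}

We close these gaps with the following results (see Table~\ref{tab:compare}).

\begin{itemize}
\item \textbf{A near-optimal guarantee with linearly many queries.} DBG deterministically achieves $(1-e^{-t}-\eps,t)$ for all $t\in[0,1]$ at once, with $(1/\eps)^{O(1/\eps^4)}n$ queries (Theorem~\ref{thm:main}). For example, a single output satisfies both a $(0.63,1)$ and a $(1/2,0.7)$ guarantee after $O(n)$ queries. For $\ell\equiv0$ the theorem removes the factor $\log n$ from the bound of \citet{ene}.
\item \textbf{A selection step that needs no budget.} The main new tool finds a batch of items whose net gain per unit cost is nearly best, using at most $3n$ marginal evaluations (Lemma~\ref{lem:batch}). It is given neither a budget nor a density threshold.
\item \textbf{The exact optimal guarantee.} A second deterministic algorithm achieves $(1-e^{-t},t)$ for all $t\in[0,1]$ with no error term, using $O(n^3\kappa\log(2\kappa))$ queries (Theorem~\ref{thm:exact}).
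\end{itemize}

The proofs are in Appendices~\ref{app:proofs} and~\ref{app:exact}. Appendix~\ref{app:related} lists the techniques we borrow.

\begin{table}[ht]
\centering\small
\caption{Guarantees under one knapsack constraint. $O_\eps$ hides factors that depend only on $\eps$, $B$ is the budget, and $c_{\min}$ is the least cost. The last two rows hold for all $t\in[0,1]$ simultaneously.}
\label{tab:compare}
\begin{tabular}{llll}
\toprule
Source & Penalty & Guarantee & Queries\\
\midrule
\citet{li} & none & $1/2-\eps$ & $O_\eps(n)$\\
\citet{ene} & none & $1-1/e-\eps$ & $O_\eps(n\log n)$\\
\citet{jiang} & none & $1-1/e$ & $O(n^2)$\\
\citet{zhang}, RGM & arbitrary & $(1/2,\,1)$ & $O(n\kappa)$\\
\citet{zhang}, lazy RGM & arbitrary & $(1/2-\eps,\,1)$ & $O_\eps(n\log(2B/c_{\min}))$\\
\midrule
Theorem~\ref{thm:main} & arbitrary & $(1-e^{-t}-\eps,\,t)$ & $O_\eps(n)$\\
Theorem~\ref{thm:exact} & arbitrary & $(1-e^{-t},\,t)$ & $O(n^3\kappa\log(2\kappa))$\\
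\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

Let $\V$ be a set of $n\ge1$ items. For a set function $f$, write $f(A\mid C)=f(A\cup C)-f(C)$, and abbreviate a singleton $\{u\}$ to $u$. Write $[x]_+=\max\{x,0\}$.

\begin{definition}[Utility]
A \emph{utility} is a function $f:2^\V\to\mathbb R$ that is normalized ($f(\emptyset)=0$), monotone ($f(A)\le f(C)$ for $A\subseteq C$), and submodular ($f(u\mid A)\ge f(u\mid C)$ for $A\subseteq C$ and $u\notin C$).
\end{definition}

For a utility $f$ and any set $A$, the marginal $f(A\mid C)$ is non-negative and non-increasing in $C$.

\begin{definition}[Regularized submodular knapsack]
The input is a utility $U$, penalties $\ell_u\ge0$, costs $c_u>0$, and a budget $B>0$. Let $\ell(S)$ and $c(S)$ denote sums over $S$. The problem is
\[
\max_{S\subseteq\V}\ G(S)=U(S)-\ell(S)\qquad\text{s.t.}\qquad c(S)\le B .
\]
\end{definition}

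No relation between $\ell$ and $c$ is assumed. We delete items of cost above $B$, and let $\kappa$ be the largest cardinality of a feasible set. The utility is accessed through a value oracle, and real arithmetic is exact. As usual, any subset may be queried. This is needed, since beating $1/2$ with queries on feasible sets alone takes $\Omega(n^2)$ queries \citep{yaro}.

Three known results limit what can be achieved. Our proofs do not use them.
\begin{itemize}
\item For every $t\ge0$ and $\eps>0$, no polynomial-time algorithm has a $(1-e^{-t}+\eps,t)$ guarantee, even when all sets are feasible \citep[Theorem~1.1]{bodek}.
\item For $\ell\equiv0$ and unit costs, polynomially many queries cannot give a constant ratio above $1-1/e$ \citep{nw}. Hence a penalty coefficient $t>1$ brings no further gain.
\item For $\ell\equiv0$ and unit costs, a deterministic algorithm with ratio exactly $1-1/e$ needs $\Omega(n^{4/3})$ queries \citep[Theorem~1]{jiang}.
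\end{itemize}

\section{DBG: Regularized Maximization via Distorted Batches}\label{sec:method}

DBG has two layers. The lower layer estimates the value scale and extracts dense batches. The upper layer runs a constant number of phases, during which the weight on the utility rises from about $1/e$ to $1$.

\subsection{Scale Estimation and Batch Construction}

\paragraph{Value scale.}
Our guarantee is non-trivial only for comparators $O$ with $\ell(O)\le(1-\eps)U(O)$. One pass over the items gives a coarse approximation for all of them.

\begin{lemma}\label{lem:scale}
For $0<\eps<1/2$, a deterministic procedure with $O(n)$ queries finds a feasible set $Q_0$ with $G(Q_0)\ge0$ such that $G(Q_0)\ge\eps^2U(O)/32$ for every feasible $O$ with $\ell(O)\le(1-\eps)U(O)$.
\end{lemma}

\paragraph{Dense batches.}
Let $f$ be a utility and $\gamma>0$. Call a set $A$ \emph{$\gamma$-light over} a set $C$ if $A$ has an ordering $o_1,o_2,\dots$ with $f(o_i\mid C\cup\{o_1,\dots,o_{i-1}\})\le\gamma$ for every $i$. Algorithm~\ref{alg:batch} finds a batch that competes in density with every light set.

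It resembles lazy greedy, with one difference. Marginals are measured against a scratch set $Z$ that may contain items of \emph{poor} density, and most of $Z$ may be thrown away at the end. Each item of $Z$ receives coupons in proportion to its gain, and every reinsertion into the queue costs a coupon. The coupons bound both the number of evaluations and the value of $Z$. For $D\subseteq Z$, we write $g(D)=\sum_{z\in D}g_z$.

\begin{algorithm}[ht]
\caption{\textsc{DenseBatch}$(f,\gamma,\xi)$}\label{alg:batch}
$Z\gets\emptyset$; create an empty stack; put every $u\in\V$ in a queue with key $\rho_u=\gamma/c_u$\;
\While{the queue is not empty}{
  let $u$ have the largest key in the queue; $\lambda\gets\rho_u$; $Z^+\gets\{z\in Z:(1+\xi)\rho_z\ge\lambda\}$\;
  \lIf{$g(Z^+)\ge\gamma$}{\Return $(D,g(D))$ for an inclusion-minimal $D\subseteq Z^+$ with $g(D)\ge\gamma$\label{ln:stop}}
  $g_u\gets f(u\mid Z)-\ell_u$\label{ln:eval}\;
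  \lIf{$g_u\ge\gamma$}{\Return $(\{u\},\gamma)$\label{ln:single}}
  remove $u$ from the queue; $\rho_u\gets g_u/c_u$\;
  \uIf{$g_u<\max\{\gamma/n,\ \xi f(u\mid Z)\}$}{discard $u$\;}
  \uElseIf{the stack is empty, or its top item $z$ has $(1+\xi)\rho_z<\rho_u$}{add $u$ to $Z$ and push it on the stack with $\lfloor ng_u/\gamma\rfloor$ coupons\;}
  \Else{reinsert $u$ in the queue; the top item $z$ pays one coupon\;
  if $z$ has no coupons left, pop it from the stack (it stays in $Z$)\;}
}
\Return $\bot$\;
\end{algorithm}

\begin{lemma}\label{lem:batch}
Let $f$ be a utility, $\gamma>0$ and $0<\xi\le1/2$. Algorithm~\ref{alg:batch} evaluates at most $3n$ marginals of $f$. It returns either $\bot$ or a pair $(D,\sigma)$ with
\[
\gamma\le\sigma\le\min\{2\gamma,\ f(D)-\ell(D)\}.
\]
Put $\rho^*=0$ in the first case and $\rho^*=\sigma/c(D)$ in the second. Whenever $A$ is $\gamma$-light over $C$,
\begin{equation}\label{eq:cert}
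(1-\xi)f(A\mid C)-\ell(A)-4\gamma/\xi^2\ \le\ (1+\xi)\,\rho^*c(A).
\end{equation}
\end{lemma}

\subsection{Selection Procedure}

Fix $0<\eps<1/2$ and set
\[
m=\lceil10/\eps\rceil,\qquad k=2m^3,\qquad \omega_j=(1+1/m)^{j-m-1}\quad(1\le j\le m+1).
\]
A \emph{state} is a set $S$ together with a $k\times m$ table, each cell of which is empty or holds one item. Choose a column uniformly and independently for each row. Let $X$ consist of $S$ and the items in the chosen cells. During phase $j$, the current state defines the utility
\[
f_X(A)=\omega_j\,\E[U(A\mid X)].
\]
We compute this expectation exactly by listing all $m^k$ outcomes, so no random bits are used.

An \emph{advice string} consists of integers $q_{ij}\in\{0,\dots,2mk\}$ and $p_j\in\{0,\dots,2m^2\}$ for $1\le i\le k$ and $1\le j\le m$. All ties are broken by a fixed rule.

\begin{algorithm}[ht]
\caption{Distorted Batch Greedy (DBG)}\label{alg:dbg}
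compute $Q_0$ by Lemma~\ref{lem:scale}; $Q\gets Q_0$\;
\lIf{$G(Q_0)=0$}{\Return $Q$}
\ForEach{$\Gamma=2^hG(Q_0)$ with integer $0\le h\le\log_2(32/\eps^2)$, and each advice string}{
  $\gamma\gets\Gamma/m^3$; $S\gets\emptyset$; empty the table\;
  \For{$j=1,\dots,m$}{
    \For{$i=1,\dots,k$ with $q_{ij}>0$}{
      write in cell $(i,j)$ a least-cost item $u$ with $f_X(u)-\ell_u\ge q_{ij}\Gamma/(mk)$, if there is one\;
    }
    \For{$p_j$ repetitions}{
      call \textsc{DenseBatch}$(f_X,\gamma,1/m)$; if it returns $(D,\sigma)$, set $S\gets S\cup D$\;
    }
  }
  \ForEach{outcome $X'$ of $X$}{
    \lIf{$c(X')\le B$ and $G(X')>G(Q)$}{$Q\gets X'$}
  }
}
\Return $Q$\;
\end{algorithm}

\paragraph{Algorithm Overview.}
A comparator splits into at most $k$ heavy items and a light remainder. Each row of the table serves one heavy item. With correct advice, the row holds only items that cost no more than that item, and an outcome uses at most one of them. The batches serve the remainder and spend at most a $1/m$ fraction of its cost in each phase. Every outcome is then feasible. The advice describes only gains and numbers of batches, never items or costs, so the number of advice strings does not depend on $n$ or $B$.

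Let $W_j=\E[U(X)]$ and $P_j=\E[\ell(X)]$ at the end of phase $j$, with $W_0=P_0=0$.

\begin{lemma}\label{lem:phase}
Let $O$ be feasible with $F=U(O)$ and $L=\ell(O)$, and suppose $\Gamma\le F<2\Gamma$. For some advice string, every final outcome of $X$ is feasible and every phase $j$ satisfies
\begin{equation}\label{eq:phase}
\omega_j(W_j-W_{j-1})-(P_j-P_{j-1})\ \ge\ \frac1m\Bigl[\omega_j(F-W_j)-L-\frac{8F}{m}\Bigr]_+ .
\end{equation}
\end{lemma}

\begin{theorem}[DBG guarantee]\label{thm:main}
Let $U$ be normalized, monotone and submodular, let $\ell$ be any non-negative modular penalty, and let the costs be any positive numbers. For $0<\eps<1/2$, Algorithm~\ref{alg:dbg} is deterministic, makes $(1/\eps)^{O(1/\eps^4)}\,n$ value queries, and outputs a feasible set $Q$ with
\[
U(Q)-\ell(Q)\ \ge\ \max\bigl\{0,\ (1-e^{-t}-\eps)\,U(O)-t\,\ell(O)\bigr\}
\]
for every feasible $O$ and every $t\in[0,1]$.
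\end{theorem}

\paragraph{Exact variant.}
The error term disappears if we allow more queries. Appendix~\ref{app:exact} enumerates pairs of items and extends each by a distorted continuous greedy process. The process is rounded as it runs, so it never needs sampling.

\begin{theorem}[Exact guarantee]\label{thm:exact}
Under the same assumptions on $U$, $\ell$ and the costs, a deterministic algorithm with $O(n^3\kappa\log(2\kappa))$ value queries outputs a feasible set $Q$ with
\[
U(Q)-\ell(Q)\ \ge\ (1-e^{-t})\,U(O)-t\,\ell(O)
\]
for every feasible $O$ and every $t\in[0,1]$.
\end{theorem}

\subsection{Computational Complexity Analysis}\label{sec:complexity}

There are $O(\log(1/\eps))$ scales and $(2mk+1)^{mk}(2m^2+1)^m=m^{O(m^4)}$ advice strings. One run makes at most $mk$ scans of $\V$ and at most $2m^3$ calls to \textsc{DenseBatch}. By Lemma~\ref{lem:batch}, it evaluates $O(m^4n)$ marginals of $f_X$, each with at most $2m^k=m^{O(m^3)}$ queries. Comparing the outcomes takes $m^k$ more queries. The total is $m^{O(m^4)}n$, as stated in Theorem~\ref{thm:main}.

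The queue in \textsc{DenseBatch} is a binary heap. Since $\lambda$ never increases, $Z^+$ only grows and can be maintained with a second heap. The work outside the oracle is therefore $m^{O(m^4)}n\log(2n)$.

\section{Conclusion}

The best trade-off achievable in polynomial time for regularized submodular knapsack is the curve $(1-e^{-t},t)$ with $t\in[0,1]$. A deterministic algorithm attains the whole curve with one output, and linearly many queries suffice to come within any fixed $\eps$ of it. Our results are theoretical. The dependence of DBG on $\eps$ has the same form as that of \citet{ene} and is far too large for practical use; Appendix~\ref{app:exact} ends with a simple alternative for short sentences. We leave open whether this dependence can be made polynomial for arbitrary penalties, and whether the exact guarantee can be reached with the $O(n^2)$ queries that \citet{jiang} use for $\ell\equiv0$.

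\begin{thebibliography}{99}\small
\bibitem[Ageev and Sviridenko(2004)]{ageev} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Combinatorial Optimization}, 8, 2004.
\bibitem[Badanidiyuru and Vondr\'ak(2014)]{bv} A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. In \emph{SODA}, 2014.
\bibitem[Bodek and Feldman(2022)]{bodek} K.~Bodek and M.~Feldman. Maximizing sums of non-monotone submodular and linear functions: understanding the unconstrained case. arXiv:2204.03412, 2022.
\bibitem[Calinescu et~al.(2011)]{ccpv} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Computing}, 40, 2011.
\bibitem[Ene and Nguyen(2019)]{ene} A.~Ene and H.~L. Nguyen. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. In \emph{ICALP}, 2019. arXiv:1709.09767.
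\bibitem[Feldman(2021)]{feldman} M.~Feldman. Guess free maximization of submodular and linear sums. \emph{Algorithmica}, 83, 2021.
\bibitem[Feldman et~al.(2023)]{fns} M.~Feldman, Z.~Nutov, and E.~Shoham. Practical budgeted submodular maximization. \emph{Algorithmica}, 85, 2023.
\bibitem[Gong et~al.(2024)]{gong} S.~Gong, Q.~Nong, Y.~Wang, and D.~Du. Budget-constrained profit maximization without non-negative objective assumption in social networks. \emph{J. Global Optimization}, 90, 2024.
\bibitem[Guo et~al.(2026)]{guo} Q.~Guo, C.~Feng, J.~Shi, J.~Tang, X.~Zhou, and S.~Wang. Efficient algorithms for budgeted profit maximization with theoretical guarantees. \emph{IEEE TKDE}, 2026.
\bibitem[Harshaw et~al.(2019)]{harshaw} C.~Harshaw, M.~Feldman, J.~Ward, and A.~Karbasi. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. In \emph{ICML}, 2019.
\bibitem[Jiang et~al.(2026)]{jiang} Z.~Jiang, S.~Chen, H.~Zhang, W.~Yang, and S.~Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.
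\bibitem[Kuhnle(2021)]{kuhnle} A.~Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. In \emph{AISTATS}, 2021.
\bibitem[Kulik et~al.(2021)]{kss} A.~Kulik, R.~Schwartz, and H.~Shachnai. A refined analysis of submodular greedy. \emph{Operations Research Letters}, 49, 2021.
\bibitem[Li et~al.(2022)]{li} W.~Li, M.~Feldman, E.~Kazemi, and A.~Karbasi. Submodular maximization in clean linear time. In \emph{NeurIPS}, 2022.
\bibitem[Minoux(1978)]{minoux} M.~Minoux. Accelerated greedy algorithms for maximizing submodular set functions. In \emph{Optimization Techniques}, 1978.
\bibitem[Nemhauser and Wolsey(1978)]{nw} G.~Nemhauser and L.~Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Mathematics of Operations Research}, 3, 1978.
\bibitem[Nikolakaki et~al.(2021)]{niko} S.~M. Nikolakaki, A.~Ene, and E.~Terzi. An efficient framework for balancing submodularity and cost. In \emph{KDD}, 2021.
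\bibitem[Perrault et~al.(2021)]{perrault} P.~Perrault, J.~Healey, Z.~Wen, and M.~Valko. On the approximation relationship between optimizing ratio of submodular (RS) and difference of submodular (DS) functions. arXiv:2101.01631, 2021.
\bibitem[Sviridenko(2004)]{svir} M.~Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. \emph{Operations Research Letters}, 32, 2004.
\bibitem[Sviridenko et~al.(2017)]{svw} M.~Sviridenko, J.~Vondr\'ak, and J.~Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Mathematics of Operations Research}, 42, 2017.
\bibitem[Yaroslavtsev et~al.(2020)]{yaro} G.~Yaroslavtsev, S.~Zhou, and D.~Avdiukhin. ``Bring your own greedy''+max: near-optimal 1/2-approximations for submodular knapsack. In \emph{AISTATS}, 2020.
\bibitem[Yoshida(2016)]{yoshida} Y.~Yoshida. Maximizing a monotone submodular function with a bounded curvature under a knapsack constraint. arXiv:1607.04527, 2016.
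\bibitem[Zhang et~al.(2026)]{zhang} Z.~Zhang, S.~Cui, H.~Zhang, and X.~Wang. PC-SubMax: efficient prompt compression via regularized submodular maximization. arXiv:2609.32474, 2026.
\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Regularized objectives.}
\citet{svw} obtained essentially $(1-1/e,1)$ under a matroid constraint. The rising weight on the utility, which both of our algorithms use, is due to \citet{feldman}, and its discrete form is due to \citet{harshaw}. \citet{yoshida} treats a knapsack constraint when a non-negative modular function is added rather than subtracted.

\paragraph{Knapsack techniques.}
Guessing the marginal value of each heavy item and choosing a cheapest item of that value comes from \citet{bv} and \citet{ene}. The latter also keep only constantly many items fractional, so that expectations can be computed exactly. The upper layer of DBG follows their design. Its treatment of the light items, through Lemma~\ref{lem:batch}, is new. That lemma starts from lazy evaluation \citep{minoux}. It bounds an item's contribution by the smaller of its current marginal and its marginal within the comparator, as does Lemma~5 of \citet{jiang}. Lemma~\ref{lem:scale} adds a penalty test to the one-pass estimators of \citet{kuhnle} and \citet{li}.

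The exact algorithm uses pipage rounding \citep{ageev,ccpv} and partial enumeration \citep{svir}. For $\ell\equiv0$, \citet{kss} and \citet{fns} showed that pairs suffice. From the latter analysis we take the idea of charging the costliest remaining item to the enumerated pair.

\section{Omitted Proofs for Section~\ref{sec:method}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Put $\theta=1-\eps/2$. Start with an empty list $A$ and scan the items. Append $u$ if both $\theta U(u\mid A)\ge\ell_u$ and $U(u\mid A)\ge c_uU(A)/B$, and in that case let $\Delta_u$ denote this marginal. From now on $A$ is the final list. If $c(A)\le B$, let $Q_0=A$. Otherwise take the shortest suffix $A'$ with $c(A')>B$ and split it into its first item and the rest. Both parts are feasible. Let $Q_0$ be the part with the larger value of $G$.

By submodularity and the first test, every $D\subseteq A$ satisfies
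\[
G(D)\ge\sum_{u\in D}(\Delta_u-\ell_u)\ge\frac\eps2\sum_{u\in D}\Delta_u .
\]
When $A'$ is defined, the second test gives $U(A)-U(A\setminus A')=\sum_{u\in A'}\Delta_u\ge U(A\setminus A')$, so this sum is at least $U(A)/2$. In either case, $G(Q_0)\ge\eps U(A)/8\ge0$.

An item $o\notin A$ failed one of the tests, so $U(o\mid A)\le\ell_o/\theta+c_oU(A)/B$. For feasible $O$, summing gives $U(O)\le2U(A)+\ell(O)/\theta$. If $\ell(O)\le(1-\eps)U(O)\le\theta^2U(O)$, it follows that $U(A)\ge\eps U(O)/4$. Hence $G(Q_0)\ge\eps^2U(O)/32$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
A key is updated only when $g_u<\gamma$, and successive values of $g_u$ do not increase because $Z$ grows. Thus keys never increase, and neither does $\lambda$. Keys in the queue are positive. Once $z$ enters $Z$, the numbers $g_z\in[\gamma/n,\gamma)$ and $\rho_z=g_z/c_z$ stay fixed. In particular, $z$ receives at least one coupon.

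\emph{Number of evaluations.}
Consider any moment just before line~\ref{ln:eval} is executed. At this moment $g(Z^+)<\gamma$. Call a past reinsertion \emph{expired} if its item has since been evaluated again. Each item has at most one unexpired reinsertion.

The key of an expired reinsertion was the largest key at some earlier iteration, so it is at least the current $\lambda$. The item $z$ that paid for it has $(1+\xi)\rho_z$ at least equal to that key. Therefore
\begin{equation}\label{eq:pay}
\text{every expired reinsertion was paid for by an item of the current } Z^+ .
\end{equation}
The items of $Z^+$ received at most $ng(Z^+)/\gamma<n$ coupons in total. So fewer than $2n$ reinsertions precede this moment, and the whole run has at most $2n$. Every other evaluation removes its item from the queue for good or ends the run, which happens at most once per item. There are thus at most $3n$ evaluations.

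\emph{Value of the scratch set.}
At the same moment, split $Z$ into three parts.
\begin{itemize}
\item The set $Z^+$ has $g(Z^+)<\gamma$.
\item An item $z\notin Z^+$ that has been popped paid $\lfloor ng_z/\gamma\rfloor\ge ng_z/(2\gamma)$ coupons. By \eqref{eq:pay}, they all went to unexpired reinsertions, of which there are at most $n$. These items have total gain at most $2\gamma$.
\item Let $z\notin Z^+$ be on the stack. Its key in the queue was once the largest and was never above $\gamma/c_z$. Hence $\lambda\le\gamma/c_z$, and $g_z=\rho_zc_z\le\gamma\rho_z/\lambda$. These items have $\rho_z<\lambda/(1+\xi)$, and $\rho_z$ grows by a factor above $1+\xi$ with each step up the stack. Their total gain is at most $\gamma\sum_{i\ge1}(1+\xi)^{-i}=\gamma/\xi$.
\end{itemize}
The current iteration adds less than $\gamma$ to $g(Z)$. Hence $g(Z)\le(4+1/\xi)\gamma\le3\gamma/\xi$ throughout the run. Each $z$ entered $Z$ with marginal at most $g_z/\xi$, so
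\begin{equation}\label{eq:scratch}
f(Z)\le3\gamma/\xi^2 .
\end{equation}

\emph{The returned batch.}
Let $Z$ and $\lambda$ have their final values, with $\lambda=0$ if the output is $\bot$. Suppose the run ends in line~\ref{ln:stop}. Minimality gives $\gamma\le\sigma<2\gamma$, and submodularity gives $f(D)-\ell(D)\ge g(D)=\sigma$. Since $D\subseteq Z^+$, we have $(1+\xi)\sigma\ge\lambda c(D)$. If the run ends in line~\ref{ln:single}, then $f(u)-\ell_u\ge g_u\ge\gamma=\sigma$ and $\lambda\le\gamma/c_u=\rho^*$. In all cases, $\lambda\le(1+\xi)\rho^*$.

\emph{Comparison with a light set.}
Let $o_1,o_2,\dots$ be an ordering that shows $A$ to be $\gamma$-light over $C$. Put $\mu_i=f(o_i\mid Z\cup C\cup\{o_1,\dots,o_{i-1}\})$, so that $0\le\mu_i\le\min\{\gamma,f(o_i\mid Z)\}$. We claim that
\begin{equation}\label{eq:item}
(1-\xi)\mu_i-\ell_{o_i}\le\lambda c_{o_i}+\gamma/n .
\end{equation}
If $o_i\in Z$, then $\mu_i=0$. If $o_i$ is in the queue, then $\rho_{o_i}c_{o_i}$ equals either $\gamma$ or the last computed $g_{o_i}$. Both are at least $\mu_i-\ell_{o_i}$, and $\rho_{o_i}\le\lambda$. If $o_i$ was discarded, its marginal $\phi\ge\mu_i$ at that time satisfied $\phi-\ell_{o_i}<\gamma/n$ or $(1-\xi)\phi-\ell_{o_i}<0$. This proves \eqref{eq:item}.

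Finally, $\sum_i\mu_i=f(A\mid Z\cup C)\ge f(A\mid C)-f(Z)$. Summing \eqref{eq:item} and using \eqref{eq:scratch} gives
\[
(1-\xi)f(A\mid C)-\ell(A)\le\lambda c(A)+\gamma+3\gamma/\xi^2,
\]
which implies \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Order $O$ arbitrarily. Call an item of $O$ \emph{heavy} if its $U$-marginal over its predecessors exceeds $\gamma$. These marginals sum to $F<2\Gamma=k\gamma$, so the set $C=\{o_1,\dots,o_s\}$ of heavy items has $s\le k$. Put $A=O\setminus C$. Since $\omega_j\le1$, submodularity shows that $A$ is $\gamma$-light over $C$ for every function $f_X$ that arises.

We define the advice in the order in which the run reads it. Fix a phase $j$, let $\Psi=\E[\omega_jU(X)-\ell(X)]$, and let $\bar f$ be the function $f_X$ at the end of the phase. The left side of \eqref{eq:phase} is the increase of $\Psi$ during the phase. For each fixed choice of columns, $X$ only grows. Hence every marginal of $f_X$ during the phase is at least the corresponding marginal of $\bar f$.

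\emph{Heavy items.}
Suppose $u$ is written in the empty cell $(i,j)$. Let $X^{-i}\subseteq X$ be the random set formed without row $i$. The change affects only the event that row $i$ picks column $j$. This event has probability $1/m$ and is independent of $X^{-i}$, and on it the old set $X$ equals $X^{-i}$. So $\Psi$ increases by at least
\[
\frac1m\bigl(\omega_j\E[U(u\mid X^{-i})]-\ell_u\bigr)\ge\frac1m\bigl(f_X(u)-\ell_u\bigr).
\]
For $i>s$, set $q_{ij}=0$. For $i\le s$, use the state at which row $i$ is reached and set
\[
q_{ij}=\bigl\lfloor mk\,[f_X(o_i)-\ell_{o_i}]_+/\Gamma\bigr\rfloor .
\]
This is at most $2mk$ because $f_X(o_i)\le F<2\Gamma$. If $q_{ij}>0$, then $o_i$ meets the threshold, so the cell receives an item of cost at most $c_{o_i}$. Row $i$ increases $\Psi$ by at least $q_{ij}\Gamma/(m^2k)\ge0$, which also holds when $q_{ij}=0$. The rows together increase $\Psi$ by at least
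\begin{equation}\label{eq:heavy}
\frac1m\sum_{i\le s}\Bigl(\bar f(o_i)-\ell_{o_i}-\frac{\Gamma}{mk}\Bigr)\ge\frac1m\Bigl(\bar f(C)-\ell(C)-\frac Fm\Bigr).
\end{equation}

\emph{Light items.}
The sequence of calls to \textsc{DenseBatch} is now determined, and $p_j$ only says where to stop. Let $p_j$ be the largest $p\in\{0,\dots,2m^2\}$ such that the first $p$ calls all return batches and their costs sum to at most $c(A)/m$. Write $(D_h,\sigma_h)$ for the output of call $h$. Adding $D_h$ to $S$ increases $\Psi$ by at least $f_X(D_h)-\ell(D_h)\ge\sigma_h>0$. Put
\[
\Sigma=\sum_{h\le p_j}\sigma_h,\qquad
\beta=\Bigl(1-\frac1m\Bigr)\bar f(A\mid C)-\ell(A)-\frac{4\Gamma}m .
\]
Since $\bar f(A\mid C)\le F$ and $\Gamma\le F$, we have $\bar f(A\mid C)-\ell(A)-5F/m\le\beta\le F$. We claim that
\begin{equation}\label{eq:Sigma}
\Sigma\ge\frac{\beta}{m+1}-2\gamma .
\end{equation}
This is clear if $\beta\le0$. It is also clear if $p_j=2m^2$, since then $\Sigma\ge2m^2\gamma=2\Gamma/m>F/m$.

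Otherwise $\beta>0$, so $c(A)>0$. Consider the first $p_j+1$ calls, the last of which would be made on $\bar f$ itself. With $\xi=1/m$ we have $4\gamma/\xi^2=4\Gamma/m$, so for each of these calls the left side of \eqref{eq:cert} is at least $\beta$. Thus none of them returns $\bot$, and
\[
(1+1/m)\,\sigma_h\,c(A)\ge\beta\,c(D_h)\qquad(1\le h\le p_j+1).
\]
By the choice of $p_j$, these batches have costs summing to more than $c(A)/m$. Summing over $h$ gives $\Sigma+\sigma_{p_j+1}\ge\beta/(m+1)$. As $\sigma_{p_j+1}\le2\gamma$, this proves \eqref{eq:Sigma}.

Now $\beta/(m+1)\ge\beta/m-F/m^2$ and $2\gamma\le F/m^2$. Hence
\begin{equation}\label{eq:light}
\Sigma\ge\frac1m\Bigl(\bar f(A\mid C)-\ell(A)-\frac{7F}m\Bigr).
\end{equation}

\emph{Combining the two parts.}
We have $\bar f(C)+\bar f(A\mid C)=\bar f(O)\ge\omega_j(F-W_j)$ by monotonicity. No step of the phase decreases $\Psi$. Adding \eqref{eq:heavy} and \eqref{eq:light} therefore gives \eqref{eq:phase}.

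After $m$ phases, $c(S)\le c(A)$. An outcome takes at most one item from row $i\le s$, at cost at most $c_{o_i}$, and the other rows are empty. Every outcome thus costs at most $c(A)+c(C)\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output is feasible and has $G(Q)\ge G(Q_0)\ge0$. Section~\ref{sec:complexity} bounds the queries. Fix a feasible $O$ and $t\in[0,1]$, and write $F=U(O)$ and $L=\ell(O)$. We may assume that $(1-e^{-t}-\eps)F-tL>0$. Then $t>0$, $F>0$, and
\[
tL<(t-\eps)F\le t(1-\eps)F .
\]
So Lemma~\ref{lem:scale} gives $G(Q_0)\ge\eps^2F/32>0$. If $G(Q_0)>F$, we are done. Otherwise one of the scales satisfies $\Gamma\le F<2\Gamma$. Consider its run with the advice from Lemma~\ref{lem:phase}.

Define $\Phi_j=\omega_{j+1}W_j-P_j$. Then $\Phi_0=0$, and $\Phi_m=\E[G(X)]$ for the final $X$. Since $\omega_{j+1}-\omega_j=\omega_j/m$, inequality \eqref{eq:phase} yields
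\[
\Phi_j-\Phi_{j-1}
=\omega_j(W_j-W_{j-1})-(P_j-P_{j-1})+\frac{\omega_jW_j}m
\ge\frac1m\Bigl[\omega_jF-L-\frac{8F}m\Bigr]_+ .
\]
Let $r=\lfloor tm\rfloor$. Bound the first $m-r$ increments below by zero, and the last $r$ by the expression without the positive part. The weights $\omega_j/m$ telescope, and we obtain
\[
\E[G(X)]\ge\bigl(1-(1+1/m)^{-r}\bigr)F-tL-8F/m .
\]
We have $\ln(1+1/m)\ge1/(m+1)$ and $r/(m+1)\ge t-2/m$. Because $x\mapsto e^{-x}$ is decreasing and $1$-Lipschitz on $[0,\infty)$, it follows that $(1+1/m)^{-r}\le e^{-t}+2/m$. Hence
\[
\E[G(X)]\ge(1-e^{-t}-10/m)F-tL\ge(1-e^{-t}-\eps)F-tL .
\]
All outcomes of $X$ are feasible and are compared with $Q$, so $G(Q)\ge\E[G(X)]$.
\end{proof}

\section{An Exact Variant with One Fractional Item}\label{app:exact}

\paragraph{The extension routine.}
The routine \textsc{Extend}$(Y,z,\delta)$ takes a set $Y$, a cost cap $z$ with $0<z<B-c(Y)$, and a step bound $\delta>0$. Put
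\[
N=\{u\in\V\setminus Y:c_u\le z\},\qquad b=B-c(Y)-z,\qquad f(A)=U(A\mid Y).
\]
For $x\in[0,1]^N$, let $\hat f(x)$ be the expected value of $f$ on a set that contains each $u$ independently with probability $x_u$. This function is multilinear. Its first partial derivatives are non-negative by monotonicity, and its mixed second derivatives are non-positive by submodularity. Define
\[
\Phi(x,\tau)=e^{\tau-1}\hat f(x)-\ell\cdot x .
\]
Start from $x=0$ and $\tau=0$, and repeat the following while $\tau<1$.
\begin{enumerate}
\item For each $u\in N$ with $x_u<1$, compute $\rho_u=(e^{\tau-1}\partial_u\hat f(x)-\ell_u)/c_u$. Let $\rho$ be the maximum of these numbers and $0$. Set $\Delta=\min\{\delta,1-\tau\}$.
\item If $\rho>0$, take $u$ with $\rho_u=\rho$, replace $\Delta$ by $\min\{\Delta,(1-x_u)c_u/b\}$, and raise $x_u$ by $\Delta b/c_u$. In either case, raise $\tau$ by $\Delta$.
\item If two coordinates $u,w$ now lie strictly between $0$ and $1$, consider the line through $x$ with direction $\mathbf 1_u/c_u-\mathbf 1_w/c_w$. It meets $[0,1]^N$ in a segment. Move $x$ to an endpoint of this segment with the larger value of $\Phi(\cdot,\tau)$.
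\end{enumerate}
Return whichever of $Y\cup\{u:x_u=1\}$ and $Y\cup\{u:x_u>0\}$ has the larger value of $G$.

\begin{lemma}\label{lem:extend}
\textsc{Extend} makes $O(n(\kappa+1/\delta))$ queries and returns a feasible set $Q'$. For every random set $R\subseteq N$ with $\E[c(R)]\le b$ and every $t\in[0,1]$,
\[
G(Q')\ge G(Y)+e^{-\delta}(1-e^{-t})\,\E[U(R\mid Y)]-t\,\E[\ell(R)].
\]
\end{lemma}

\begin{proof}
\emph{Validity and query complexity.}
Step 3 preserves $c\cdot x$ and makes at least one of the two coordinates integral. So between iterations, $c\cdot x\le\tau b$ and at most one coordinate is fractional. Both final candidates therefore cost at most $c(Y)+b+z=B$. The number $G(Y)+\Phi(x,1)$ is a convex combination of their values, so $G(Q')\ge G(Y)+\Phi(x,1)$.

With at most two fractional coordinates, each value or derivative of $\hat f$ takes $O(1)$ queries. Every iteration has $\Delta=\delta$, or is the last one, or raises a coordinate to $1$. A coordinate equal to $1$ never changes again, and at most $\kappa$ coordinates reach $1$. There are thus at most $1/\delta+1+\kappa$ iterations, each with $O(n)$ queries.

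\emph{Value.}
Write $F'=\E[f(R)]$ and $L'=\E[\ell(R)]$. Consider an iteration that starts at $(x,\tau)$, and put $\omega=e^{\tau-1}$. For every outcome of $R$, monotonicity and submodularity give
\[
f(R)\le\hat f(x)+\sum_{u\in R}(1-x_u)\,\partial_u\hat f(x)\le\hat f(x)+\sum_{u\in R:\,x_u<1}\partial_u\hat f(x).
\]
Multiply by $\omega$, use $\omega\,\partial_u\hat f(x)\le\ell_u+\rho c_u$, and take expectations. This gives $\omega\hat f(x)+\rho b\ge\omega F'-L'$. The left side is also non-negative.

Let $x'\ge x$ be the point after step 2. As $\hat f$ is linear in the raised coordinate,
\[
\Phi(x',\tau+\Delta)-\Phi(x,\tau)=\omega(e^\Delta-1)\hat f(x')+\Delta\rho b
\ge\Delta\bigl(\omega\hat f(x)+\rho b\bigr)\ge\Delta\,[\omega F'-L']_+ .
\]
Along the line in step 3, the second derivative of $\hat f$ is $-2\partial_u\partial_w\hat f/(c_uc_w)\ge0$. Hence $\Phi$ is convex on the segment, and step 3 does not decrease it. Since $\omega\ge e^{s-1-\delta}$ for $s\in[\tau,\tau+\Delta]$, the final point satisfies
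\[
\Phi(x,1)\ge\int_0^1[e^{s-1-\delta}F'-L']_+\,ds\ge\int_{1-t}^1(e^{s-1-\delta}F'-L')\,ds=e^{-\delta}(1-e^{-t})F'-tL' .\qedhere
\]
\end{proof}

\paragraph{The algorithm.}
Set $\delta=1/(50\kappa)$. Evaluate every feasible set of at most three items. For every feasible pair $Y$, put $B'=B-c(Y)$ and run \textsc{Extend}$(Y,z,\delta)$ for each cap $z=1.1^iB'/\kappa$ with integer $i\ge0$ and $z<B'$. Return the set $Q$ with the largest value of $G$ among all these candidates.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
There are $O(n^2\log(2\kappa))$ runs, each with $O(n\kappa)$ queries. This gives the query bound.

Choose $t\in[0,1]$ and a feasible $O$ that jointly maximize $(1-e^{-t})U(O)-t\ell(O)$. It suffices to show that $G(Q)$ is at least this maximum $T^*$. The empty set is a candidate, so we may assume $T^*>0$, which forces $t>0$. Write $\alpha=1-e^{-t}$, $F=U(O)$ and $T=\alpha U-t\ell$. The function $T$ is normalized and submodular, and $G\ge T/\alpha$ because $t\ge\alpha$.

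Decreasing $t$ cannot increase the maximized expression, so $e^{-t}F\ge\ell(O)$. Therefore
\begin{equation}\label{eq:Tstar}
T^*\ge(1-e^{-t}-te^{-t})F=F\int_0^tse^{-s}\,ds\ge F\int_0^t(1-e^{-s})e^{-s}\,ds=\frac{\alpha^2F}2 .
\end{equation}
If $|O|\le3$, then $O$ is a candidate and $G(O)\ge T^*/\alpha\ge T^*$. Assume that $|O|\ge4$, so that $\kappa\ge4$.

\emph{The pair.}
Let $y_1$ maximize $T(y)$ over $O$, and let $y_2$ maximize $T(y\mid y_1)$ over $O\setminus\{y_1\}$. Put $Y=\{y_1,y_2\}$ and $v=T(Y)/2$. Since $T(y_2\mid y_1)\le T(y_2)\le T(y_1)$, every $o\in O\setminus Y$ satisfies
\begin{equation}\label{eq:v}
T(o\mid Y)\le T(o\mid y_1)\le T(y_2\mid y_1)\le v .
\end{equation}
Hence $T^*\le|O|\,v$, and so $v\ge T^*/\kappa>0$.

\emph{The cap.}
Let $d_1,d_2$ be the two costliest items of $O\setminus Y$, with $c_{d_1}\ge c_{d_2}$. Then $c_{d_2}\le B'/2$. Let $i\ge0$ be the least integer with $z=1.1^iB'/\kappa\ge c_{d_2}$. We have $z\le\max\{B'/4,\,0.55B'\}<B'$, so the algorithm tries this cap.

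Form $R$ from $O\setminus Y$ by always deleting $d_1$, and deleting $d_2$ with probability $0.1$. Then $R\subseteq N$. If $i=0$, then $c(R)\le(\kappa-3)z\le B'-z$. If $i>0$, then $z<1.1c_{d_2}\le c_{d_1}+0.1c_{d_2}$, so $\E[c(R)]\le B'-z$. In both cases Lemma~\ref{lem:extend} applies to $R$.

\emph{The value.}
By submodularity and \eqref{eq:v}, each deletion lowers $T$ by at most $v$. Thus
\[
\alpha\,\E[U(R\mid Y)]-t\,\E[\ell(R)]=\E[T(Y\cup R)]-T(Y)\ge T^*-3.1v .
\]
We also have $G(Y)\ge2v/\alpha$, $U(R\mid Y)\le F$ and $e^{-\delta}\ge1-\delta$. Lemma~\ref{lem:extend} now gives
\[
G(Q)\ge T^*+\frac{(2-3.1\alpha)\,v}{\alpha}-\delta\alpha F .
\]
Since $\alpha\le1-1/e<0.6322$, we have $2-3.1\alpha>1/25$. By \eqref{eq:Tstar},
\[
\frac{v}{25\alpha}\ge\frac{T^*}{25\alpha\kappa}\ge\frac{\alpha F}{50\kappa}=\delta\alpha F .
\]
Therefore $G(Q)\ge T^*$.
\end{proof}

\paragraph{Interpretation for prompt compression.}
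Suppose every sentence costs at most $\zeta B$, where $0<\zeta<1$. Then no enumeration or advice is needed. Run \textsc{Extend}$(\emptyset,\zeta B,\delta)$ once. Apply Lemma~\ref{lem:extend} with $t=1$, taking $R=O$ with probability $1-\zeta$ and $R=\emptyset$ otherwise. The output satisfies
\[
G(Q')\ge(1-\zeta)\bigl(e^{-\delta}(1-1/e)\,U(O)-\ell(O)\bigr).
\]
With $\delta=0.01$, this takes at most $\kappa+101$ scans of the sentences, which is $O(n\kappa)$ queries as for RGM. The utility coefficient exceeds $1/2$ when $\zeta\le0.2$, and exceeds $0.61$ when $\zeta\le0.02$.

\end{document}
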